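# Sharp Generalization Bounds for Test-Time Personalization in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The ATP algorithm of Bao, Wei, Wang and He learns one adaptation rate for each of the $d$ modules of a network, and uses these rates to personalize the network on new, unlabeled clients. With $N$ source clients, their theorem bounds the generalization gap by roughly $\sqrt{d\log N/N}$. That bound charges equally for all modules, gains only a constant factor from local data, and does not cover online adaptation. In this paper, we determine the worst-case expected gap up to universal constants. We first prove an explicit tail bound that is smaller than theirs and needs only second moments of the updates. For softmax networks with entropy updates, it does not depend on $d$. We then prove matching upper and lower bounds in the numbers of clients, batches and samples, the client heterogeneity, and the update size of every module. The result covers both batch and online adaptation, and shows that their rates can differ polynomially.

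## 1 Introduction

A model trained by federated learning (FL) is often deployed on clients that took no part in training and hold no labels. Bao et al. [1] formalize this as test-time personalized federated learning (TTPFL). Their algorithm, ATP, moves each module of a global model along an unsupervised update direction, with step sizes learned on labeled source clients. Their main theorem says that the post-adaptation error on source clients is uniformly close to the error on new clients, and they attribute this to the small number of step sizes.

However, a module whose update is tiny can hardly overfit. Also, when clients are similar, more data on each client should help. Neither effect is visible in their bound. Our analysis follows one principle:

> *A module contributes to the generalization gap according to the size of its update, measured against each source of noise in the data.*

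Our contributions are the following.

- We introduce a scale-dependent effective number of modules. (Section 4)
- We strengthen the tail bound of [1] under weaker assumptions, and obtain a dimension-free bound for softmax networks. (Section 5.1)
- As our main result, we determine the worst-case expected gap of batch and online ATP for all values of the parameters. The lower bounds use ATP's own entropy update. (Section 5.2)
- We show how local data reduce the gap, and we separate the two versions of ATP. (Section 6)

## 2 Related works

**Generalization to new clients** is studied in the two-level sampling model of [2, 3]. Hu et al. [4] prove excess-risk bounds in this model, including fast rates. Information-theoretic bounds [5, 6] and PAC-Bayesian bounds [7] depend on the training algorithm. These works do not determine the uniform gap of a rule that adapts to the batch on which it is evaluated. Our measure of heterogeneity is the discrepancy used in [8].

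**Uniform convergence.** General tools already remove the $\log N$ from the bound of [1]. Chaining [9] gives order $\sqrt{d\log(2+LHR)/N}$, in the notation of Section 3. Vector contraction [10] gives a bound in terms of the summed squared update sizes. Theorem 5.1 contains both. Its order could also be reached by combining them, and its contribution is an explicit inequality with a short proof. For lower bounds, we borrow the packing idea of [11] and the multiscale Lipschitz functions that appear in converses to the Jain–Marcus theorem [12].

**Gaussian integration.** Log-determinant bounds for linear Gaussian processes arise from the Wills functional [13, 14, 15]. Lemma B.1 adapts this idea to nonlinear processes. The self-bounding step in Lemma B.2 is standard in local Rademacher analysis [16].

**Comparison with Bao et al. [1].** Theirs is the closest work, and we know of no later improvement of their theorem. We keep their algorithm, sampling model, error rate and hypothesis space.

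## 3 Motivation

In this section, we recall the setting and the existing guarantee.

### 3.1 Test-time personalized federated learning

**Preliminary.** Client distributions $P_1,\dots,P_N$ are drawn i.i.d. from a meta-distribution. Client $i$ holds $K$ batches of $B$ samples $(x_{ikb},y_{ikb})$, all i.i.d. from $P_i$, with one-hot labels. The model $f(x;w)$ outputs class probabilities. Its parameters form $d$ modules $w^{[1]},\dots,w^{[d]}$, and the global model $w_G$ is fixed.

An unlabeled batch $X$ determines an update direction $h(X)$. For trainable modules, ATP uses the *entropy update*, which is the negative gradient at $w_G$ of the mean prediction entropy of the batch. Our upper bounds allow any update rule. On batch $k$, ATP-batch uses $\tilde h_{ik}=h(X_{ik})$ and ATP-online uses $\tilde h_{ik}=\frac1k\sum_{s\le k}h(X_{is})$.

For adaptation rates $\alpha\in\mathbb R^d$, write $\alpha\circ h=(\alpha_lh^{[l]})_{l\le d}$. The post-adaptation error of client $i$ is
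$$\hat\varepsilon_i(\alpha)=\frac1{KB}\sum_{k,b}\Big[1-y_{ikb}^\top f\big(x_{ikb};w_G+\alpha\circ\tilde h_{ik}\big)\Big].$$
Let $\hat\varepsilon=\frac1N\sum_i\hat\varepsilon_i$, $\varepsilon_P=\mathbb E[\hat\varepsilon_i\mid P_i=P]$ and $\varepsilon=\mathbb E\hat\varepsilon_i$. The *generalization gap* is
$$\Delta=\sup_{\|\alpha\|\le R}|\hat\varepsilon(\alpha)-\varepsilon(\alpha)|.$$
All norms are Euclidean. As in [1], we assume throughout that $f(x;\cdot)$ is $L$-Lipschitz for every $x$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only.

### 3.2 Limitation of the existing bound

Suppose that $\|h^{[l]}\|\le H$ always, and put $\Lambda=LHR$. For ATP-batch, the main theorem of [1] states
$$\Pr(\Delta\ge\epsilon)\le4\Big(\frac{12\Lambda}{\epsilon}\Big)^d\exp\Big(-\frac{NK\epsilon^2}{2(\sqrt K+1)^2}\Big).\tag{1}$$
Its covering argument applies for $\epsilon\le4\Lambda$. The bound is vacuous unless $N\gtrsim d/\epsilon^2$. This remains so when the clients are identical and hold unlimited data.

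## 4 Effective dimension: counting modules by their updates

In this section, we define the quantities that replace $d$.

### 4.1 Modules and scales

Let $H_1\ge\dots\ge H_d>0$ describe the update sizes. Put $a_l=LRH_l$, with $a_l=0$ for $l>d$. For an integer $m\ge1$ and a scale $s>0$, define
$$d_m(s)=\sum_{l\le m}\log\Big(1+\frac{a_l^2}{s^2}\Big),\qquad \Phi_m(s)=s\min\Big\{1,\sqrt{\frac{d_m(s)}m}\Big\},\qquad\Phi_m(0)=0.$$
We will see that $\Phi_m(s)$ is the cost of $m$ independent fluctuations of size $s$.

**Definition 4.1.** Let $\tau\in[0,1]$ and $\nu\in[B^{-1/2},1]$. An instance is *$(\tau,\nu)$-admissible* if, for every client distribution $P$ and module $l$,
$$\mathbb E_P\|h^{[l]}\|^2\le H_l^2,\qquad\mathbb E_P\|h^{[l]}-\mathbb E_Ph^{[l]}\|^2\le\nu^2H_l^2,\qquad\sup_{\|\alpha\|\le R}|\varepsilon_P(\alpha)-\varepsilon(\alpha)|\le\tau.$$

Every instance covered by (1) is $(1,1)$-admissible with $H_l=H$. One may take $\nu=B^{-1/2}$ when $h^{[l]}$ is a batch average of per-sample vectors with second moment at most $H_l^2$. The entropy update is such an average.

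### 4.2 Episodes

An *episode* is a block of $M$ samples that are adapted together.

**ATP-batch.** An episode is one batch, so $M=B$.

**ATP-online.** An episode is a client's whole stream, so $M=KB$.

In both cases, define
$$n=\frac{NKB}M,\qquad\bar\nu=\nu\sqrt{\frac BM},\qquad r=\min\{1,\bar\nu a_1\},\qquad T=\bar\nu\Big(\frac1n\sum_{l>n}a_l^2\Big)^{1/2}.$$
Here $n$ is the number of episodes, and $r$ is the scale of the update noise in one episode. Note that $\bar\nu^2\ge1/M$, and that $T=0$ when $d\le n$.

## 5 Theoretical analysis

In this section, we state our results. Appendix B contains the proofs.

### 5.1 A stronger tail bound

**Theorem 5.1 (Generalization).** The following hold for both ATP-batch and ATP-online.

(a) Suppose $\mathbb E\|h^{[l]}\|^2\le H_l^2$, where the expectation is over both the client and the batch. For all $\epsilon,\eta>0$,
$$\Pr(\Delta\ge\epsilon)\le2\prod_{l=1}^d\Big(1+\frac{8\pi e\,a_l^2}{\eta}\Big)^{1/2}\exp\Big(-\frac{2N\epsilon^2}{1+\eta}\Big).$$
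In particular, $\eta=3$ gives
$$\Pr(\Delta\ge\epsilon)\le2\prod_{l=1}^d(1+23a_l^2)^{1/2}\,e^{-N\epsilon^2/2}.\tag{2}$$

(b) Let $\hat a_l^2=\frac{L^2R^2}{NK}\sum_{i,k}\|\tilde h_{ik}^{[l]}\|^2$. With no assumption on the updates, with probability at least $1-\delta$,
$$\Delta\le\sqrt{\frac2N\sum_l\log(1+18\hat a_l^2)}+3\sqrt{\frac{\log(4/\delta)}{2N}}.$$

Bound (2) is strictly smaller than (1) throughout the range $\epsilon\le\min\{1,4\Lambda\}$, since there $1+23\Lambda^2\le39\Lambda^2/\epsilon^2$. It also stays bounded as $d$ grows, provided that $\mathbb E\|h\|^2$ does. For softmax networks this is automatic.

**Corollary 5.2 (Dimension-free generalization).** Let $f$ be the softmax of $|\mathcal Y|$ logits. Suppose the logit vector is $G$-Lipschitz in $w$ and differentiable at $w_G$, and that all modules use the entropy update. For every partition into modules, including one module per parameter,
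$$\Pr(\Delta\ge\epsilon)\le2\exp\big(23G^4R^2\log^2|\mathcal Y|-N\epsilon^2/2\big).$$

### 5.2 The exact rate

**Theorem 5.3 (Sharp generalization).** Fix either version of ATP and any values of $N,K,B,d,L,R,(H_l),\tau,\nu$. Let
$$\mathcal R=\min\Big\{1,\ \underbrace{\frac\tau{\sqrt N}+\Phi_N(\tau)}_{\text{clients}}+\underbrace{\Phi_n(r)+T}_{\text{updates}}+\underbrace{\frac1{\sqrt{NKB}}}_{\text{samples}}\Big\}.$$

(a) Every $(\tau,\nu)$-admissible instance satisfies $\mathbb E\Delta\lesssim\mathcal R$. Moreover, for every $t>0$, with probability at least $1-2e^{-t}$,
$$\Delta\lesssim\mathcal R+\sqrt{t\Big(\frac{\tau^2}N+\frac{r^2}n+\frac1{NKB}\Big)}+\frac tn.$$

(b) Some $(\tau,\nu)$-admissible instance with the entropy update satisfies $\mathbb E\Delta\gtrsim\mathcal R$.

Two of the instances behind (b) have rare large updates. The next theorem establishes sharpness under the boundedness assumption of [1] as well.

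**Theorem 5.4 (Bounded updates).** Consider only instances with $\|h^{[l]}\|\le H_l$ always.

(a) With no further assumption, the worst-case value of $\mathbb E\Delta$ is $\asymp N^{-1/2}+\Phi_N(1)$. In the setting of (1), this is
$$\frac1{\sqrt N}+\min\Big\{1,\sqrt{\frac{\min\{d,N\}\log(1+\Lambda^2)}N}\Big\}.$$

(b) Let $\nu=B^{-1/2}$ and $N\ge d$. For ATP-batch, assume also that $N\ge d_d(r)$. Then the worst-case value of $\mathbb E\Delta$ over $(\tau,\nu)$-admissible instances is still $\asymp\mathcal R$.

## 6 Examples

In this section, we evaluate $\mathcal R$ to answer two questions. We take $\nu=B^{-1/2}$, $\tau>0$ and $N\ge\max\{d,d_d(\tau),d_d(r)\}$, so the rates are attained with bounded updates.

### 6.1 RQ1: How much do local data help?

If $a_l=\Lambda\in[1,\sqrt B]$ for all $l\le d$, then $d_d(r)=d\log(1+M)$ and
$$\mathcal R\asymp\tau\sqrt{\frac{d\log(1+\Lambda^2/\tau^2)}N}+\Lambda\sqrt{\frac{d\log(1+M)}{NKB}}.$$
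For similar clients, all $NKB$ samples count, whereas (1) effectively counts $N$. The factor $\log(1+M)$ cannot be removed.

### 6.2 RQ2: Do the two versions generalize equally well?

Let $a_l=1/l$ and $d\ge\max\{1/\tau,\sqrt{KB}\}$. Then $d_d(s)\asymp1/s$ for $s\in[1/d,1]$, so
$$\mathcal R_{\rm batch}\asymp\sqrt{\frac\tau N}+\frac{B^{1/4}}{\sqrt{NKB}},\qquad\mathcal R_{\rm online}\asymp\sqrt{\frac\tau N}+\frac{(KB)^{1/4}}{\sqrt{NKB}}.$$
Neither rate depends on $d$, and heterogeneity enters as $\sqrt\tau$. For small $\tau$, the worst-case online gap is larger by a factor of order $K^{1/4}$.

## 7 Conclusion

We have determined the worst-case expected generalization gap of ATP. It is governed by the update sizes of the modules, measured at the scales of client heterogeneity and of update noise. Allowing the global model to be trained on the same clients remains open.

## Appendix A: More discussions

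**Limitations.** As in [1], the global model is fixed and the network is Lipschitz in its parameters. Corollary 5.2 is dimension-free at a fixed radius $R$, and a finer partition may call for a larger radius. Our lower bounds concern the expected gap and use synthetic models, so particular architectures may do better. For bounded updates, we claim sharpness only in the cases of Theorem 5.4.

## Appendix B: Theoretical analysis

### B.1 Definitions and standard tools

We write $\alpha=R\theta$, with $\theta$ in the unit ball $\Theta$, and regard all errors as functions of $\theta$. Let $\odot$ be the coordinatewise product, $\mathbf e_l$ a basis vector, and $[x]_c$ the clipping of $x$ to $[-c,c]$. A *sign* is a uniform element of $\{\pm1\}$. All random functions below are continuous. We often use $\log(1+cx)\le c\log(1+x)$ for $c\ge1$.

- **(T1) Concentration [17].** Call $Y$ $v$-sub-Gaussian if $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2v/2}$ for all $\lambda$. A function of independent variables with bounded differences $c_j$ is $\frac14\sum c_j^2$-sub-Gaussian. A $\sqrt v$-Lipschitz function of a standard Gaussian vector is $v$-sub-Gaussian.
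- **(T2) Sudakov–Fernique [18, Theorem 2.2.3].** Suppose two Gaussian processes have the same mean function, and every increment of the first has no larger variance than that of the second. Then the first has no larger expected supremum.
- **(T3) Talagrand's inequality [19].** Let $F_1,\dots,F_m$ be independent $[0,1]$-valued random functions with $\operatorname{Var}F_j(\theta)\le v$, and let $Z=\sup|\frac1m\sum_j(F_j-\mathbb EF_j)|$. With probability at least $1-e^{-t}$, we have $Z\lesssim\mathbb EZ+\sqrt{vt/m}+t/m$.
- **(T4) Khintchine.** Independent symmetric variables with $\mathbb E|Z_j|\ge c$ satisfy $\mathbb E|\sum_{j\le m}Z_j|\ge c\sqrt{m/2}$.
- **(T5) McShane.** A 1-Lipschitz function from a subset of Euclidean space to $[-c,c]$ extends to the whole space with the same properties.

Independent bounded random functions $F_1,\dots,F_m$ on $\Theta$ are *$b$-regular* if there are random vectors $U_j$ with
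$$|F_j(\theta)-F_j(\theta')|\le\|U_j\odot(\theta-\theta')\|,\qquad\mathbb EU_{jl}^2\le b_l^2.$$
We write $\mathcal S(F)=\mathbb E\sup_\theta\frac1m\sum_j(F_j-\mathbb EF_j)(\theta)$.

### B.2 Tail bound (proofs of Theorem 5.1 and Corollary 5.2)

**Lemma B.1 (Log-determinant bound).** Let $X$ be a random function on $\Theta$, and $W$ a centered random vector with $\mathbb EW_l^2\le\gamma_l$. Suppose that, for every continuous deterministic $p$, the variable $\sup(X-p)$ is $v$-sub-Gaussian and has mean at most $\mathbb E\sup_\theta[\langle W,\theta\rangle-p(\theta)]$. Then for all $\lambda,u>0$,
$$\log\mathbb Ee^{\lambda\sup X}\le\frac{(v+u)\lambda^2}2+\frac12\sum_l\log\Big(1+\frac{e\gamma_l}u\Big).$$
Consequently, $\mathbb E\sup X\le\sqrt{(v+u)\sum_l\log(1+e\gamma_l/u)}$.

*Proof.* By continuity, assume $\gamma_l>0$. Put $\kappa=\lambda^2u$ and $\kappa_l=\lambda^2\gamma_l$. For $z\in\mathbb R^d$, define
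$$Y(z)=\sup_{\theta\in\Theta}\Big[\lambda X(\theta)-\frac\kappa2\|\theta\|^2-\frac12\sum_l\kappa_l(\theta_l-z_l)^2\Big].$$
Evaluating at a maximizer of $X$ and integrating over $z$ gives
$$e^{\lambda\sup X}\le e^{\kappa/2}\prod_l\sqrt{\frac{\kappa_l}{2\pi}}\int e^{Y(z)}\,dz.$$
By hypothesis, $\mathbb Ee^{Y(z)}\le e^{\lambda^2v/2+\mathbb EY(z)}$. To bound $\mathbb EY(z)$, replace $X$ by $\langle W,\cdot\rangle$ and maximize the resulting quadratic over all of $\mathbb R^d$:
$$\mathbb EY(z)\le\sum_l\Big[\frac{\mathbb E(\lambda W_l+\kappa_lz_l)^2}{2(\kappa+\kappa_l)}-\frac{\kappa_lz_l^2}2\Big]\le\sum_l\frac{\kappa_l-\kappa\kappa_lz_l^2}{2(\kappa+\kappa_l)}.$$
With $x_l=\gamma_l/u$, the Gaussian integral yields
$$\mathbb Ee^{\lambda\sup X}\le e^{(v+u)\lambda^2/2}\prod_l\big[(1+x_l)e^{x_l/(1+x_l)}\big]^{1/2}.$$
Since $e^y\le1+(e-1)y$ on $[0,1]$, each bracket is at most $1+ex_l$. The last claim follows from Jensen's inequality by optimizing $\lambda$. ∎

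**Lemma B.2 (Regular processes).** Let $F_1,\dots,F_m$ be $b$-regular, let $s>0$, and put $D=\sum_l\log(1+b_l^2/s^2)>0$. Then $\mathcal S(F)\lesssim s\sqrt{D/m}$ under either of the following conditions:

1. All $F_j$ take values in a fixed interval of length $s$.
2. For all $j$ and $\theta$, we have $\mathbb EF_j(\theta)^2\le s^2$ and $|F_j(\theta)|\le c:=\frac s6\sqrt{m/D}$.

In case 1, Lemma B.1 applies to $X=\frac1m\sum_j(F_j-\mathbb EF_j)$ with $v=s^2/(4m)$ and $\gamma_l=2\pi b_l^2/m$.

*Proof.* Let $\sigma_j$ be signs and $g_j,g'_l$ standard Gaussians, all independent. Symmetrization, followed by Jensen's inequality with $\mathbb E|g_j|=\sqrt{2/\pi}$, gives
$$\mathbb E\sup(X-p)\le\mathbb E\sup\Big[\frac2m\sum_j\sigma_jF_j-p\Big]\le\mathbb E\sup\big[\sqrt{2\pi}\,\Gamma-p\big],\qquad\Gamma=\frac1m\sum_jg_jF_j.\tag{3}$$
Given all $(F_j,U_j)$, the increments of $\Gamma$ have no larger variance than those of $\langle W,\cdot\rangle$, where $W_l=\frac1mg'_l(\sum_jU_{jl}^2)^{1/2}$. By (T2), we may replace $\Gamma$ by $\langle W,\cdot\rangle$ in (3). In case 1, (T1) gives the stated $v$, and Lemma B.1 with $u=v$ gives the bound.

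For case 2, put $\mathcal G=\mathbb E\sup\Gamma$ and $\hat s^2=\sup\frac1m\sum_jF_j^2$. Conditionally, Lemma B.1 applies to $\Gamma$ with $v=\hat s^2/m$ and $\gamma_l=m^{-2}\sum_jU_{jl}^2$. Take $u=s^2/m$ and average, using concavity of the logarithm:
$$\mathcal G\le\frac{\lambda(\mathbb E\hat s^2+s^2)}{2m}+\frac{eD}{2\lambda}.$$
The map $x\mapsto x^2$ is $2c$-Lipschitz on $[-c,c]$. So (3) for the functions $F_j^2$, together with (T2), gives $\mathbb E\hat s^2\le s^2+2\sqrt{2\pi}\,c\,\mathcal G$. With $\lambda=\sqrt{mD}/s$, we obtain
$$\mathcal G\le(1+e/2)\,s\sqrt{D/m}+\tfrac{\sqrt{2\pi}}6\,\mathcal G.$$
Rearranging and using (3) proves the claim. ∎

**Proof of Theorem 5.1.** By the Lipschitz assumption and Cauchy–Schwarz,
$$|\hat\varepsilon_i(\theta)-\hat\varepsilon_i(\theta')|\le\|U_i\odot(\theta-\theta')\|,\qquad U_{il}^2=\frac{L^2R^2}K\sum_k\|\tilde h_{ik}^{[l]}\|^2.\tag{4}$$

(a) Convexity of the squared norm gives $\mathbb EU_{il}^2\le a_l^2$ for both versions. By Lemma B.2, Lemma B.1 applies to $\pm(\hat\varepsilon-\varepsilon)$ with $v=1/(4N)$ and $\gamma_l=2\pi a_l^2/N$. Take $u=\eta v$ and $\lambda=\epsilon/(v+u)$, and apply Markov's inequality to each sign.

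(b) By [20, Theorem 3.3], applied to $\hat\varepsilon_i$ and $1-\hat\varepsilon_i$, with probability at least $1-\delta$,
$$\Delta\le2\,\mathbb E_\sigma\sup X+3\sqrt{\frac{\log(4/\delta)}{2N}},\qquad X=\frac1N\sum_i\sigma_i\big(\hat\varepsilon_i-\tfrac12\big).$$
Given the data, the same Gaussian comparison shows that Lemma B.1 applies to $X$ with $v=1/(4N)$ and $\gamma_l=\pi\hat a_l^2/(2N)$. Take $u=v$ and note that $2\pi e<18$. ∎

**Proof of Corollary 5.2.** Softmax is 1-Lipschitz, so we may take $L=G$. Let a prediction $p$ have entropy $E\le\log|\mathcal Y|$. The gradient of $E$ in the logits has entries $p_c\log(1/p_c)-p_cE$. It is a difference of two nonnegative vectors, each with sum $E$, so its squared norm is at most $2E^2$. Hence $\|h\|^2\le2G^2\log^2|\mathcal Y|$. Apply (2) with $H_l^2=\mathbb E\|h^{[l]}\|^2$, discarding modules where this vanishes, and use $1+x\le e^x$. ∎

### B.3 Upper bound (proof of Theorem 5.3(a))

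We begin with two elementary facts. Since $d_m(s)\ge m\log2\cdot\min\{1,a_{m+1}^2/s^2\}$,
$$\min\{s,a_{m+1}\}\lesssim\Phi_m(s).\tag{5}$$
Call $(m,s)$ *saturated* if $d_m(s)\ge m/2$. In that case $s\lesssim\Phi_m(s)$. Otherwise $a_{m+1}<s$, and so $a_{m+1}\lesssim\Phi_m(s)=s\sqrt{d_m(s)/m}$.

Next, put $Q^2=\frac1n\sum_l\log(1+\bar\nu^2a_l^2)$. Then
$$\min\{1,Q\}\lesssim\Phi_n(r)+T.\tag{6}$$
Indeed, the indices $l>n$ contribute at most $T^2$ to $Q^2$. If $r=1$, the others contribute at most $d_n(1)/n$. If $r=\bar\nu a_1<1$, they contribute at most $\frac{r^2}n\sum_{l\le n}a_l^2/a_1^2\le r^2\min\{1,d_n(r)/(n\log2)\}$.

**Decomposition.** Let $F_j(\theta)$ be the mean error in episode $j$. Let $\bar F_j(\theta)$ be the same quantity with every update replaced by $\mu_P=\mathbb E_Ph$, where $P$ is the episode's client. Put $S_j=F_j-\bar F_j$. Then $\hat\varepsilon-\varepsilon=X_1+X_2+X_3$, where
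$$X_1=\frac1N\sum_i(\varepsilon_{P_i}-\varepsilon),\qquad X_2=\frac1n\sum_j(\bar F_j-\mathbb E_P\bar F_j),\qquad X_3=\frac1n\sum_j(S_j-\mathbb E_PS_j).$$
In Steps 2 and 3 we condition on $P_1,\dots,P_N$. Each step applies equally to the negated process.

**Step 1: clients.** Assume $\tau>0$, since otherwise $X_1=0$. The functions $\varepsilon_{P_i}-\varepsilon$ take values in $[-\tau,\tau]$. By (4) and Jensen's inequality, their increments are at most $2\|a\odot(\theta-\theta')\|$.

If $(N,\tau)$ is saturated, use $|X_1|\le\tau$. Otherwise, setting the coordinates $l>N$ to zero changes $X_1$ by at most $2a_{N+1}$, and Lemma B.2(1) applies on the remaining coordinates. In both cases, $\mathbb E\sup X_1\lesssim\Phi_N(\tau)$.

**Step 2: samples.** The process $X_2$ is a centered average of $nM$ independent, $a$-regular, $[0,1]$-valued functions. By Lemma B.2(1) and $\bar\nu^2\ge1/M$,
$$\mathbb E\sup X_2\lesssim\Big(\frac1{nM}\sum_l\log(1+a_l^2)\Big)^{1/2}\le Q.$$

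**Step 3: updates.** For episode $j$, define
$$\Xi_{jl}^2=L^2R^2\|h^{[l]}-\mu_P^{[l]}\|^2\ \ \text{(batch)},\qquad\Xi_{jl}^2=\frac{2L^2R^2}{K^{3/2}}\sum_{k\le K}\sqrt k\,\|\tilde h_k^{[l]}-\mu_P^{[l]}\|^2\ \ \text{(online)}.$$
The episode average of $LR\|\theta\circ(\tilde h_k-\mu_P)\|$ is at most $\|\Xi_j\odot\theta\|$, and $\mathbb E\Xi_{jl}^2\le4\bar\nu^2a_l^2$. In the online case, these facts follow from Cauchy–Schwarz, $\sum_{k\le K}k^{-1/2}\le2\sqrt K$ and $\mathbb E\|\tilde h_k^{[l]}-\mu_P^{[l]}\|^2\le\nu^2H_l^2/k$. Therefore
$$|S_j(\theta)|\le V_j(\theta):=\min\{1,\|\Xi_j\odot\theta\|\},\qquad\mathbb EV_j(\theta)^2\le4r^2.$$
Also, the $S_j$ are $2a$-regular, as differences of $a$-regular functions.

For $c\ge0$, the functions $(V_j-c)_+$ are $2\bar\nu a$-regular and $[0,1]$-valued. By Lemma B.2(1), for every $\Theta'\subseteq\Theta$,
$$\mathbb E\sup_{\Theta'}\frac1n\sum_j(V_j-c)_+\lesssim\sup_{j,\ \theta\in\Theta'}\mathbb E(V_j(\theta)-c)_++Q.\tag{7}$$
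If $(n,r)$ is saturated, (7) with $c=0$ gives $\mathcal S(S)\lesssim r+Q\lesssim\Phi_n(r)+Q$.

Otherwise, split $\theta=\theta_{\le n}+\theta_{>n}$ by coordinates. Writing $\tilde h_k=\mu_P+(\tilde h_k-\mu_P)$, we get
$$|S_j(\theta)-S_j(\theta_{\le n})|\le2a_{n+1}+V_j(\theta_{>n}),\qquad\mathbb EV_j(\theta_{>n})\le2a_{n+1}.$$
By (7), restricting to the first $n$ coordinates costs $\lesssim a_{n+1}+Q\lesssim\Phi_n(r)+Q$.

On these coordinates, clip $S_j$ at $c=\frac r3\sqrt{n/d_n(r)}$. Lemma B.2(2), with $s=2r$ and $b=2a$, gives $\mathcal S([S]_c)\lesssim\Phi_n(r)$. The remainder $S_j-[S_j]_c$ has absolute value at most $(V_j-c)_+$, and
$$\mathbb E(V_j-c)_+\le\frac{\mathbb EV_j^2}{4c}\le3\Phi_n(r).$$
Another use of (7) gives $\mathbb E\sup X_3=\mathcal S(S)\lesssim\Phi_n(r)+Q$.

**Step 4: conclusion.** Any centered process satisfies $\mathbb E\sup|X|\le\mathbb E|X(0)|+\mathbb E\sup X+\mathbb E\sup(-X)$. Here $\mathbb E|X_1(0)|\le\tau/\sqrt N$, $\mathbb E|X_2(0)|\le1/\sqrt{NKB}$ and $X_3(0)=0$. Also, $|X_1|$ and $|X_2+X_3|$ are at most 1. With (6), both have expected supremum $\lesssim\mathcal R$.

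For the tail bound, $\sup|X_1|$ is $\tau^2/N$-sub-Gaussian by (T1). Given the clients, $\operatorname{Var}F_j(\theta)\le\frac1{2M}+8r^2$, so (T3) applies to $X_2+X_3$. A union bound completes the proof. ∎

### B.4 Lower bound (proof of Theorem 5.3(b))

We first show that the entropy update and the error can be prescribed separately.

**Lemma B.3 (Realization).** Let the input space be finite. For each input $x$, let $g(x)$ be a vector in parameter space. Let $\phi_x$ be a 1-Lipschitz, $[-1,1]$-valued function on parameter space with $\phi_x(0)=0$. Then there is an $L$-Lipschitz four-class model with $w_G=0$ such that:

- its entropy update is $1/(LR)$ times the batch mean of $g$;
- a sample $x$ with label 1 in batch $k$ has error $\frac34+\frac14\phi_x(\theta\circ\tilde g_k)$, where $\tilde g_k=LR\tilde h_k$.

*Proof.* For $q_0\in(0,\frac14)$, put $\ell=\log\frac{1/2-q_0}{q_0}$ and
$$q=q_0\Big(1-\tanh\frac{\langle g(x),w\rangle}{LRq_0\ell}\Big),\qquad f(x;w)=\Big(\frac{1-\phi_x(Lw)}4,\ \frac{1+\phi_x(Lw)}4,\ q,\ \frac12-q\Big).$$
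The Lipschitz constant of $q$ is $\|g(x)\|/(LR\ell)$, so $f$ is $L$-Lipschitz for small $q_0$. The first two classes contribute a constant plus $O(\|w\|^2)$ to the entropy. The entropy is therefore differentiable at 0, with gradient $\ell\nabla q=-g(x)/(LR)$. ∎

**Lemma B.4 (Hard functions).** For every $(a,s,m)$ there is a random 1-Lipschitz function $\psi:\mathbb R^d\to[-s,s]$, with finitely many realizations, such that $\psi(0)=0$, $-\psi$ has the law of $\psi$, and i.i.d. copies satisfy
$$\mathbb E\sup_{\theta\in\Theta}\frac1m\sum_{i\le m}\psi_i(a\odot\theta)\gtrsim\Phi_m(s).$$

*Proof.* Call the left side the *gain*. Suppose $A_1,\dots,A_J$ lie in mutually orthogonal subspaces and $A_1+\dots+A_J\subseteq a\odot\Theta$. Suppose $A_j$ consists of $2^{k_j}$ points at mutual distance at least $s_j$, where $1\le k_j\le m$ and $s\ge s_1>\dots>s_{J+1}=0$. We claim that some $\psi$ has gain at least
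$$\frac14\sum_j(s_j-s_{j+1})\sqrt{k_j/m}.\tag{8}$$

Fix bijections $\beta_j:A_j\to\{\pm1\}^{k_j}$. Draw independent signs $\sigma_j$ and uniform indices $\iota_j\le k_j$, and set
$$\psi^0\Big(\sum_jt_j\Big)=\frac12\sum_j(s_j-s_{j+1})\,\sigma_j\,\beta_j(t_j)_{\iota_j}.$$
Two points that first differ at level $j$ are at distance at least $s_j$, and their values differ by at most $s_j$. So $\psi^0$ is 1-Lipschitz and bounded by $s/2$. Extend it by (T5), subtract its value at 0, and multiply by an independent sign. This gives $\psi$ and preserves the expected maximum over $\sum_jA_j$.

For $\psi^0$, the maximum separates over levels and bits. Level $j$ contributes $\frac12(s_j-s_{j+1})\frac{k_j}m\mathbb E|Z|$, where $Z$ is a sum of $m$ independent symmetric $\{0,\pm1\}$-valued variables of variance $1/k_j$. Since $\mathbb EZ^2=m/k_j$ and $\mathbb EZ^4\le4(m/k_j)^2$, Hölder's inequality gives $\mathbb E|Z|\ge\frac12\sqrt{m/k_j}$. This proves (8).

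Now split $d_m(s)=D_++D_-$, according to whether $a_l\ge s$ or $a_l<s$.

*Large modules.* Suppose $D_+>0$. By comparing volumes, $a\odot\Theta$ contains an $s/2$-separated set of size at least $\prod_{l\le m,\,a_l\ge s}(2a_l/s)\ge\max\{2,e^{D_+/2}\}$. A single level in (8) gives gain $\gtrsim s\min\{1,\sqrt{D_+/m}\}$.

*Small modules.* For $0\le j\le\log_2\min\{m,d\}$, let $I_j=\{l:2^{j-1}<l\le2^j\}$ and $b_j=\min\{s,a_{2^j}\}$. Then
$$\Omega:=\sum_j2^jb_j^2\ge\sum_{l\le m}\min\{s,a_l\}^2\ge s^2D_-.$$
The numbers $\rho_j=2^{j/2}b_j/\sqrt\Omega$ satisfy $\sum_j\rho_j^2=1$. So $a\odot\Theta$ contains the product of the balls of radius $\rho_jb_j$ in $\mathbb R^{I_j}$. The $j$-th ball contains $2^{|I_j|}$ points separated by $s_j=\rho_jb_j/2$.

Put $\bar s_j=\max_{j'\ge j}s_{j'}$, with an empty maximum equal to 0. Keep only the levels with $\bar s_j>\bar s_{j+1}$, on which $s_j=\bar s_j$. By (8) and summation by parts, the gain is
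$$\gtrsim\frac1{\sqrt m}\sum_j(\bar s_j-\bar s_{j+1})2^{j/2}\gtrsim\frac1{\sqrt m}\sum_js_j2^{j/2}=\frac12\sqrt{\frac\Omega m}\ge\frac s2\sqrt{\frac{D_-}m}.$$
The better of the two constructions proves the lemma. ∎

**Proof of Theorem 5.3(b).** It suffices to attain each term of $\mathcal R$, capped at 1, by a separate instance.

**Case 1: $1/\sqrt{NKB}$ and $\tau/\sqrt N$.** Take $f\equiv(\frac34,\frac14)$, so that $h=0$. Identical clients with uniform labels attain the first term, by (T4). For the second, let the probability of label 2 be $(1\pm\tau)/2$, according to a sign drawn for each client. Then $\varepsilon_P-\varepsilon=\pm\tau/4$, and Jensen's inequality and (T4) apply.

The remaining cases use Lemma B.3, with all labels equal to 1.

**Case 2: $\Phi_N(\tau)$.** Give each module one parameter. Each client draws $\psi$ from Lemma B.4 for $(a,\tau,N)$, and all its inputs equal $\psi$. Set $g\equiv a$ and $\phi_\psi=\psi$. Then $\hat\varepsilon_i-\varepsilon=\frac14\psi_i(a\odot\theta)$. The instance is admissible and has $\mathbb E\Delta\gtrsim\Phi_N(\tau)$.

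**Marked samples.** In Cases 3 and 4, all clients have the same distribution. Each sample is *marked* with probability $1/M$, and a marked input carries a random mark and an independent sign $\sigma$. The function $\phi$ will not depend on $x$, and its value will be negated when all signs are flipped. Hence $\varepsilon_P\equiv\frac34$.

Draw one pair of a mark and a sign for each episode in advance. Use this pair if the episode has exactly one marked sample, and use fresh pairs otherwise. The first event has probability $(1-1/M)^{M-1}\ge1/e$.

Let $G_j$ be the conditional mean of $F_j-\frac34$ given the pair of episode $j$. By sign symmetry, only the event of exactly one marked sample contributes to $G_j$. By Jensen's inequality,
$$\mathbb E\Delta\ge\mathbb E\sup_\theta\frac1n\sum_jG_j(\theta).\tag{9}$$
On that event, the marked sample has weight $\omega_k/M$ in $\tilde g_k$. For ATP-batch, $\omega_k=1$. For ATP-online, $\omega_k=0$ before the sample arrives, and $\omega_k=K/k$ from then on. In both versions, $\omega_k\in\{0\}\cup[1,\infty)$, and on average at least half of the episode has $\omega_k\ge1$.

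**Case 3: $\Phi_n(r)$.** The marks are the functions $\psi$ from Lemma B.4 for $(a/8,r/8,n)$. The parameters are $(t,\zeta)$. Here $t_l$ belongs to module $l$, while $\zeta$ belongs to module 1 and has one coordinate for each possible mark. Set
$$g=\big(\tfrac a2,\,0\big)\ \ \text{if unmarked},\qquad g=\big(\tfrac a2,\ \tfrac12\sigma M\bar\nu a_1\mathbf e_\psi\big)\ \ \text{if marked}.$$
The batch mean of the $\zeta$-part is centered, with second moment $M\bar\nu^2a_1^2/(4B)=\nu^2a_1^2/4$. So the instance is admissible.

With $t^0=a_1\mathbf e_1/4$, define
$$\phi(t,c\,\mathbf e_\psi)=\tfrac12\operatorname{sgn}(c)\,[\psi(t-t^0)]_{|c|}.$$
Two values with the same $\psi$ differ by at most $\frac12(\|t-t'\|+|c-c'|)$. Two values with different $\psi$ differ by at most $\frac12(|c|+|c'|)$. So $\phi$ is 1-Lipschitz. Extend it by (T5) and take its odd part in $\zeta$.

Consider $\theta=\frac12\mathbf e_1+\frac14\theta'$ with $\theta'\in\Theta$. Then $t-t^0=\frac a8\odot\theta'$ and $\theta_1\ge\frac14$. Whenever $\omega_k\ge1$, we have $|c|\ge\bar\nu a_1/8\ge r/8$, so the clipping is inactive. Thus $G_j=\beta\sigma_j\psi_j(\frac a8\odot\theta')$ for a constant $\beta\ge1/(16e)$. By (9) and Lemma B.4, $\mathbb E\Delta\gtrsim\Phi_n(r)$.

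**Case 4: $\min\{1,T\}$.** If $T\le\bar\nu a_{n+1}$, then $\min\{1,T\}\le\min\{r,a_{n+1}\}$, and Case 3 suffices by (5).

Otherwise, let the mark be an index $l>n$, drawn with probability $\bar\nu^2a_l^2/(nT^2)\le1/n$. Give each module one parameter. Set $g=0$ on unmarked samples and $g=\sigma M\sqrt n\,T\mathbf e_l$ on marked ones. For $l>n$, coordinate $l$ of the batch mean is centered with second moment $\nu^2a_l^2$, so the instance is admissible. Define $\phi(c\,\mathbf e_l)=\frac12[c]_1$ on the coordinate axes, extend it by (T5), and take its odd part.

If all entries of $\theta$ lie in $\{0,\pm n^{-1/2}\}$, then $G_j=\beta\sigma_j\operatorname{sgn}(\theta_{l_j})$ with $\beta\gtrsim\min\{1,T\}$. Set $\theta_{l_j}=\sigma_j/\sqrt n$ for each $j$ whose mark occurs only once among $l_1,\dots,l_n$, and set the other entries to zero. Then $\theta\in\Theta$. The expected number of such $j$ is at least $n(1-1/n)^{n-1}\ge n/e$, so (9) gives $\mathbb E\Delta\gtrsim\min\{1,T\}$. ∎

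### B.5 Bounded updates (proof of Theorem 5.4)

(a) By (4), the functions $\hat\varepsilon_i-\varepsilon$ have increments at most $2\|a\odot(\theta-\theta')\|$, and they take values in $[-1,1]$. The arguments of Steps 1 and 4, with $\tau=1$, give the upper bound. Cases 1 and 2 have bounded updates and give the lower bound.

(b) The upper bound is Theorem 5.3(a). Since $T=0$, it remains to attain $\Phi_n(r)$ with bounded updates. Note that $\bar\nu=M^{-1/2}$.

Each client draws $\psi$ from Lemma B.4 for $(a/8,r/8,N)$. Its inputs are $(\psi,\xi)$, with a fresh sign $\xi$ for each sample. Use parameters $(t,\zeta)$ as in Case 3, now with $\zeta$ scalar, and set
$$g=\big(\tfrac a2,\ \tfrac12\xi a_1\big),\qquad\phi_{(\psi,\xi)}(t,\zeta)=\frac13\,\psi(t-t^0)\Big[\frac{2\zeta}{\bar\nu a_1\max\{1/4,\,2t_1/a_1\}}\Big]_1.$$
The updates are bounded as required, and they satisfy the variance condition. The bracket is $8/a_1$-Lipschitz in $t$ and $8/(\bar\nu a_1)$-Lipschitz in $\zeta$. Since $|\psi|\le\bar\nu a_1/8$, the function $\phi$ is 1-Lipschitz. It is odd in $\zeta$, so $\varepsilon_P\equiv\frac34$ and the instance is admissible.

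Let $\bar\xi_k$ be the mean of the $m_k$ signs that enter $\tilde h_k$. Thus $m_k=B$ for ATP-batch and $m_k=kB$ for ATP-online. At $\theta=\frac12\mathbf e_1+\frac14\theta'$,
$$\hat\varepsilon_i-\tfrac34=\tfrac1{12}Y_i\,\psi_i\big(\tfrac a8\odot\theta'\big),\qquad Y_i=\frac1K\sum_k\big[\sqrt M\,\bar\xi_{ik}\big]_1.$$
The function $\psi_i$ is symmetric and independent of $Y_i$. So Jensen's inequality and Lemma B.4 give $\mathbb E\Delta\gtrsim\mathbb E|Y_1|\,\Phi_N(r)$.

Put $Z_k=\sqrt{m_k}\,\bar\xi_{1k}$. Since $\mathbb EZ_k^2=1$ and $\mathbb EZ_k^4\le3$, the Paley–Zygmund inequality gives $\Pr(|Z_k|\ge\frac12)\ge\frac3{16}$.

For ATP-batch, (T4) yields $\mathbb E|Y_1|\gtrsim K^{-1/2}$. The assumptions on $N$ give $\Phi_N(r)/\sqrt K=\Phi_n(r)$, as required.

For ATP-online, $n=N$. Since $\mathbb E[Z_K\mid Z_k]=\sqrt{k/K}\,Z_k$,
$$\mathbb E[Y_1Z_K]\ge\frac1K\sum_k\sqrt{k/K}\ \mathbb E\min\{|Z_k|,Z_k^2\}\gtrsim1.$$
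Finally, $|Y_1|\le1$ and Cauchy–Schwarz give $\mathbb E|Y_1|\ge\mathbb EY_1^2\ge(\mathbb E[Y_1Z_K])^2\gtrsim1$. ∎
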